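\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mbS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

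\title{On the Rank of the Iterates of Stochastic Gradient Descent over the Spectrahedron: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garber (COLT 2020) proved that mini-batch Stochastic Gradient Descent (SGD) over the spectrahedron, started near a rank-$r$ optimal solution with an eigen-gap, converges with constant probability while all of its iterates have rank at most $r$. We give a simpler proof of this theorem. The rank bound follows from the optimality condition of the projection and a dimension count, with no estimates on the eigenvalues of the matrix being projected. That the iterates stay near the solution follows from the inequality which already gives the convergence rate, with no martingale concentration. Apart from the matrix Hoeffding inequality, the proof is self-contained. It also gives a somewhat stronger statement: the number of iterations is arbitrary, the warm-start radius is larger, and the mini-batch size does not depend on the rank.
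\end{abstract}

\section{Introduction}
The subject of this paper is the convex problem
\begin{equation}\label{eq:prob}
\min_{\X\in\mS_n}f(\X),\qquad \mS_n:=\{\X\in\mbS^n~|~\X\succeq0,~\trace(\X)=1\},
\end{equation}
which underlies the usual relaxations of matrix completion, phase retrieval and other low-rank recovery tasks. We write $\mbS^n$ for the real symmetric $n\times n$ matrices, $\bullet$ for the trace inner product, $\Vert\cdot\Vert_F$ and $\Vert\cdot\Vert$ for the Frobenius and spectral norms, and $\lambda_1\geq\dots\geq\lambda_n$ for eigenvalues. The function $f$ is convex, its gradient is $\beta$-Lipschitz in Frobenius norm, and its minimum over $\mS_n$ is $f^*$. It is accessed through a stochastic oracle. Each call at a point $\X$ uses fresh randomness and returns $\widehat{\nabla}\in\mbS^n$ with
\[
\E[\widehat{\nabla}~|~\X]=\nabla f(\X),\qquad \Vert\widehat{\nabla}\Vert_F\leq G,\qquad \Vert\widehat{\nabla}\Vert\leq B.
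\]
In particular, $\Vert\nabla f(\X)\Vert\leq B$.

The expensive part of SGD (Algorithm \ref{alg:sgd}) is the Euclidean projection $\Pi_{\mS_n}[\cdot]$, which shifts all eigenvalues by a common amount and replaces the negative ones by zero. When its output has rank at most $r$, the leading $r$ eigenpairs suffice to compute it. This is the reason for wanting low-rank iterates. Our proof does not use this description of the projection. Instead we apply the following standard optimality condition twice, to the projection and to Problem \eqref{eq:prob}.

\begin{lemma}[Optimality over the spectrahedron]\label{lem:kkt}
Let $\W$ minimize a differentiable function $g$ over $\mS_n$, and let $\nu=\lambda_n(\nabla g(\W))$. Then $\nabla g(\W)=\nu\I+\bS$, where $\bS\succeq0$ and $\bS\W=0$.
\end{lemma}
\begin{proof}
The matrix $\bS:=\nabla g(\W)-\nu\I$ is positive semidefinite and has a unit null vector $\bv$. First-order optimality gives $0\leq\nabla g(\W)\bullet(\bv\bv^{\top}-\W)=-\bS\bullet\W=-\Vert\bS^{1/2}\W^{1/2}\Vert_F^2$. Hence $\bS\W=0$.
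\end{proof}

We work under the same assumption as Garber \cite{Garber20}.

\begin{assumption}[Eigen-gap]\label{ass:gap}
The matrix $\X^*$ is an optimal solution to Problem \eqref{eq:prob} of rank $r<n$, and $\lambda_{n-r}(\nabla f(\X^*))-\lambda_n(\nabla f(\X^*))\geq\delta>0$.
\end{assumption}

Note that necessarily $\delta\leq2B$.

\begin{algorithm}
\caption{Mini-batch projected SGD}\label{alg:sgd}
\begin{algorithmic}[1]
\STATE input: $\X_1\in\mS_n$, step-size $\eta>0$, positive integers $L,T$
\FOR{$t=1,\dots,T-1$}
\STATE $\widehat{\nabla}_t\gets$ the average of $L$ independent oracle answers at $\X_t$
\STATE $\X_{t+1}\gets\Pi_{\mS_n}[\X_t-\eta\widehat{\nabla}_t]$
\ENDFOR
\STATE output $\bar{\X}$: a uniformly random one of $\X_1,\dots,\X_T$ (\textbf{option I}), or their average (\textbf{option II})
\end{algorithmic}
\end{algorithm}

We prove the main theorem of \cite{Garber20} in the following form.

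\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass:gap} holds, and let
\begin{equation}\label{eq:R}
0<R\leq\min\Big\{\frac{\delta}{8\beta},~\frac{\lambda_r(\X^*)}{4}\sqrt{\frac{\delta}{2B}}\Big\}.
\end{equation}
For any $T\geq1$, run Algorithm \ref{alg:sgd} with
\[
\rank(\X_1)\leq r,\quad \Vert\X_1-\X^*\Vert_F\leq\frac R2,\quad \eta\leq\frac{R}{10G\sqrt T},\quad L\geq\frac{2048B^2}{\delta^2}\log(20nT).
\]
Then, with probability at least $1/2$, both of the following hold:
\begin{enumerate}
\item $f(\bar{\X})-f^*\leq R^2/(\eta T)$;
\item $\rank(\X_t)\leq r$ for all $t\leq T$. In particular, $\rank(\bar{\X})\leq r$ under \textbf{option I}.
\end{enumerate}
\end{theorem}

\begin{remark}[The original statement]\label{rem:orig}
Theorem 1 of \cite{Garber20} is the special case
\[
R=R_0:=\frac{\delta}{8}\Big(r\beta+\frac{\sqrt{2r}B}{\lambda_r(\X^*)}\Big)^{-1},\qquad \eta=\frac{R_0}{10G\sqrt T\log(8T)}.
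\]
These values are admissible, because $R_0\leq\frac{\delta}{8\beta}$, $R_0\leq\frac{\lambda_r(\X^*)}{4}\cdot\frac{\delta}{2B}$, $\frac{\delta}{2B}\leq1$ and $\log(8T)\geq1$. They give the error bound $10GR_0\log(8T)/\sqrt T$, which is the rate stated there. That theorem takes $T$ sufficiently large and $L\geq L_0$, where
\[
L_0=O\Big(\max\Big\{\frac{\sigma^2}{G^2R_0^2},~\frac{B^2r^2}{\delta^2}\log(nT)\Big\}\Big)
\]
and $\sigma^2$ bounds the variance of the oracle. Theorem \ref{thm:main} shows that the restriction on $T$, the first term of $L_0$ and the factor $r^2$ can all be dropped.
\end{remark}

With the largest admissible step-size, the logarithm also disappears from the rate.

\begin{corollary}[Sample complexity]\label{cor:sample}
Under Assumption \ref{ass:gap}, given $\X_1\in\mS_n$ of rank at most $r$ with $\Vert\X_1-\X^*\Vert_F\leq R_0/2$, the guarantees of Theorem \ref{thm:main} are attained with error $\epsilon$ using $\tilde O\big(\lambda_r^2(\X^*)G^2/(r\epsilon^2)\big)$ oracle calls, where $\tilde O$ hides logarithmic factors.
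\end{corollary}

The calculation is in the appendix. For comparison, the bound obtained in \cite{Garber20} is $\tilde O(\epsilon^{-2}\max\{\sigma^2,\lambda_r^2(\X^*)rG^2\})$.

\subsection{Related work}
The closest work is \cite{Garber20}, which contains the only earlier proof of the theorem that we know of. It builds on the deterministic analysis of \cite{Garber19}, whose warm-start radius shrinks with the step-size. We keep the plan of \cite{Garber20}: an accurate gradient step inside a fixed ball preserves low rank, the iterates stay in the ball, and the matrix Hoeffding inequality makes the mini-batch gradients accurate. We also borrow its idea of taking a trace over the range of the current iterate, which is what makes the step-size cancel.

Both of its main lemmas are replaced. For the rank, \cite{Garber20} bounds the sum of the top $r$ eigenvalues and the $(r+1)$th eigenvalue of the matrix being projected, using Ky Fan's inequality twice and the Davis--Kahan theorem. We only compare values of a quadratic form on the range and on the kernel of the iterate. For staying in the ball, \cite{Garber20} bounds the increments and conditional variances of an auxiliary process, and applies a Bernstein-type martingale inequality and a union bound over time. We stop the usual telescoping sum at the first exit from the ball.

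Our remaining ingredients are classical. Lemma \ref{lem:kkt} is the KKT condition (compare Lemma 7 in \cite{Garber19}), and the reading of Assumption \ref{ass:gap} as strict complementarity appears in \cite{Ding20}. The one-step inequality for SGD can be found in \cite{Nemirovski09}. The stopping argument is that of Ville's maximal inequality \cite{Ville39}, long used to confine stochastic recursions \cite{Kushner67}.

Later works of Garber and Kaplan give low-rank guarantees for other algorithms, including a stochastic matrix exponentiated gradient method \cite{GK20} and the extragradient method \cite{GK22}. Rank preservation is also related to manifold identification, which is studied for stochastic methods in the general setting of partial smoothness in \cite{Poon18,Qin25}. We use none of these results.

\section{Analysis}
Lemma \ref{lem:sep} is the heart of the proof. It says that a projected step of any length cannot increase the rank if the gradient, as a quadratic form, is no larger on the range of the iterate than on its kernel. Lemma \ref{lem:ball} checks this condition near $\X^*$, and Lemma \ref{lem:sgd} shows that SGD converges and is likely to stay near $\X^*$.

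\begin{lemma}\label{lem:sep}
Let $\X\in\mS_n$, $\bH\in\mbS^n$ and $c\in\reals$ satisfy
\[
\bu^{\top}\bH\bu\leq c\leq\bv^{\top}\bH\bv\qquad\text{for all unit vectors }\bu\in\range(\X),~\bv\in\ker(\X).
\]
Then $\rank(\Pi_{\mS_n}[\X-\eta\bH])\leq\rank(\X)$ for every $\eta>0$.
\end{lemma}

\begin{proof}
Let $\W=\Pi_{\mS_n}[\X-\eta\bH]$. Lemma \ref{lem:kkt}, applied to $g(\M)=\frac12\Vert\M-\X+\eta\bH\Vert_F^2$, gives
\[
\W-\X+\eta\bH=\nu\I+\bS,\qquad \bS\succeq0,\qquad \bS\W=0.
\]
Let $\bu_1,\dots,\bu_k$ be an orthonormal basis of $\range(\X)$. Since $\sum_i\bu_i^{\top}\W\bu_i\leq1=\sum_i\bu_i^{\top}\X\bu_i$,
\[
\nu\leq\frac1k\sum_{i=1}^k\bu_i^{\top}(\W-\X+\eta\bH)\bu_i\leq\eta c.
\]
If $\rank(\W)>k$, then by counting dimensions there is a unit vector $\bv\in\range(\W)\cap\ker(\X)$. It satisfies $\bS\bv=\X\bv=0$ and $\bv^{\top}\W\bv>0$. Thus $\nu=\bv^{\top}\W\bv+\eta\bv^{\top}\bH\bv>\eta c$, a contradiction.
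\end{proof}

\begin{lemma}\label{lem:ball}
Suppose Assumption \ref{ass:gap} and \eqref{eq:R} hold. Let $\X\in\mS_n$ and $\bH\in\mbS^n$ satisfy $\rank(\X)\leq r$, $\Vert\X-\X^*\Vert_F\leq R$ and $\Vert\bH-\nabla f(\X)\Vert\leq\delta/8$. Then $\rank(\Pi_{\mS_n}[\X-\eta\bH])\leq r$ for every $\eta>0$.
\end{lemma}

\begin{proof}
Put $\lambda=\lambda_r(\X^*)$ and $\bE=\X-\X^*$, so that $\Vert\bE\Vert\leq R\leq\lambda/4$. By Lemma \ref{lem:kkt}, $\nabla f(\X^*)=\mu\I+\Z$ with $\Z\X^*=0$ and $0\preceq\Z\preceq2B\I$. Since $\Vert\bH-\mu\I-\Z\Vert\leq\delta/8+\beta R\leq\delta/4$, Lemma \ref{lem:sep} applies with $c=\mu+\delta/2$ once we show that $\bv^{\top}\Z\bv\geq3\delta/4$ and $\bu^{\top}\Z\bu\leq\delta/4$ for all unit vectors $\bv\in\ker(\X)$ and $\bu\in\range(\X)$.

\emph{The kernel.} The matrix $\Z$ vanishes on the $r$-dimensional space $\range(\X^*)$, and by Assumption \ref{ass:gap} its other $n-r$ eigenvalues are at least $\delta$. Hence $\Z\succeq\delta(\I-\X^*/\lambda)$. As $\X^*\bv=-\bE\bv$,
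\[
\bv^{\top}\Z\bv\geq\delta(1-R/\lambda)\geq3\delta/4.
\]

\emph{The range.} Every $\bw\in\range(\X^*)$ satisfies $\Vert\X\bw\Vert\geq\Vert\X^*\bw\Vert-\Vert\bE\bw\Vert\geq\frac34\lambda\Vert\bw\Vert$. So $\X$ is injective on this $r$-dimensional space and, having rank at most $r$, maps it onto $\range(\X)$. We may therefore write $\bu=\X\bw$ with $\Vert\bw\Vert\leq4/(3\lambda)$. Using $\Z\X^*=0$ and then \eqref{eq:R},
\[
\bu^{\top}\Z\bu=(\bE\bw)^{\top}\Z(\bE\bw)\leq2B\Big(\frac{4R}{3\lambda}\Big)^2\leq\frac{\delta}{9}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sgd}
Let $\X^*$ be an optimal solution and let $\Delta=\Vert\X_1-\X^*\Vert_F^2+T\eta^2G^2$. For every $R>0$, Algorithm \ref{alg:sgd} satisfies
\[
\E[f(\bar{\X})]-f^*\leq\frac{\Delta}{2\eta T},\qquad \Pr\Big(\max_{t\leq T}\Vert\X_t-\X^*\Vert_F>R\Big)\leq\frac{\Delta}{R^2}.
\]
\end{lemma}

\begin{proof}
Define $\X_{T+1}$ by one additional step. Let $D_t=\Vert\X_t-\X^*\Vert_F^2$, and let $\mF_t$ be the history up to the computation of $\X_t$. The projection is nonexpansive, so $D_{t+1}\leq D_t-2\eta\widehat{\nabla}_t\bullet(\X_t-\X^*)+\eta^2G^2$. By unbiasedness and convexity,
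\begin{equation}\label{eq:step}
\E[D_{t+1}-D_t~|~\mF_t]\leq\eta^2G^2-2\eta(f(\X_t)-f^*).
\end{equation}
Taking expectations and summing gives $2\eta\sum_{t=1}^T\E[f(\X_t)-f^*]\leq\Delta$. This is the first claim for option I, and it implies the claim for option II by convexity.

Now let $\tau$ be the first $t\leq T$ with $D_t>R^2$, or $\tau=T$ if there is none. The event $\{t<\tau\}$ belongs to $\mF_t$, and the right-hand side of \eqref{eq:step} is at most $\eta^2G^2$. Thus
\[
\E[D_\tau]=D_1+\sum_{t=1}^{T-1}\E\big[\mathbf{1}_{\{t<\tau\}}(D_{t+1}-D_t)\big]\leq\Delta,
\]
and the second claim is Markov's inequality for $D_\tau$.
\end{proof}

It remains to control the mini-batch noise. We use the matrix Hoeffding inequality (Theorem 1.3 in \cite{Tropp12}, applied with both signs): if $\M_1,\dots,\M_L\in\mbS^n$ are independent, have mean zero and satisfy $\Vert\M_i\Vert\leq b$, then for all $\xi>0$,
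\begin{equation}\label{eq:hoeffding}
\Pr\Big(\Big\Vert\frac1L\sum_{i=1}^L\M_i\Big\Vert\geq\xi\Big)\leq2n\exp\Big(-\frac{L\xi^2}{8b^2}\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In Lemma \ref{lem:sgd} we have $\Delta\leq R^2/4+R^2/100=0.26R^2$. Consider three bad events.
\begin{enumerate}
\item[(i)] $f(\bar{\X})-f^*>R^2/(\eta T)$. By Lemma \ref{lem:sgd} and Markov's inequality, this has probability at most $0.13$.
\item[(ii)] $\Vert\X_t-\X^*\Vert_F>R$ for some $t\leq T$. By Lemma \ref{lem:sgd}, this has probability at most $0.26$.
\item[(iii)] $\Vert\widehat{\nabla}_t-\nabla f(\X_t)\Vert>\delta/8$ for some $t<T$. By \eqref{eq:hoeffding}, applied conditionally on $\mF_t$ with $b=2B$, and a union bound, this has probability at most $2nT\exp(-L\delta^2/(2048B^2))\leq0.1$.
\end{enumerate}
With probability at least $0.51$ none of them occurs. In that case the error bound holds, and Lemma \ref{lem:ball} with $\X=\X_t$ and $\bH=\widehat{\nabla}_t$ shows by induction on $t$ that every iterate has rank at most $r$.
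\end{proof}

\section{Discussion}
Working with one vector at a time, instead of with sums of eigenvalues, both shortens the proof and removes the explicit factors of $r$ from the radius and the batch size.

The term $\sqrt{\delta/B}$ in the radius cannot be avoided in Lemma \ref{lem:ball}. Take $f(\X)=\Z\bullet\X$ with $\Z=\diag(0,\delta,B)$ and $0<\delta<B$, so that $\X^*=\diag(1,0,0)$. Let $\X=\bu\bu^{\top}$ with $\bu=(\cos\phi,0,\sin\phi)^{\top}$. As $\eta\to0$, the top eigenvalue of $\X-\eta\Z$ is $1-\eta B\sin^2\phi+O(\eta^2)$, and $-\eta\delta$ is another eigenvalue. If $B\sin^2\phi>\delta$, these differ by less than $1$ for small $\eta$, so the projection has rank at least two. Since $\Vert\X-\X^*\Vert_F=\sqrt2|\sin\phi|$, the lemma fails for every radius above $\sqrt{2\delta/B}$, which is eight times the second term in \eqref{eq:R}.

We have not addressed the two questions raised in \cite{Garber20}: obtaining high probability in place of constant probability, and using the mini-batches to improve the convergence rate.

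\appendix
\section{Proof of Corollary \ref{cor:sample}}
Apply Theorem \ref{thm:main} with $R=R_0$, $T=\lceil(10GR_0/\epsilon)^2\rceil$, $\eta=R_0/(10G\sqrt T)$ and the smallest admissible $L$. The error is at most $10GR_0/\sqrt T\leq\epsilon$. Since $R_0^2\leq\lambda_r^2(\X^*)\delta^2/(128rB^2)$, the number of oracle calls is
\[
(T-1)L=O\Big(\frac{G^2R_0^2}{\epsilon^2}\cdot\frac{B^2}{\delta^2}\log(nT)\Big)=O\Big(\frac{\lambda_r^2(\X^*)G^2}{r\epsilon^2}\log(nT)\Big).
\]

\end{document}
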